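# JOINT INACTIVITY IN RESIDUAL NETWORKS ON ARBITRARY INPUT SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a randomly initialized residual network, the fraction of terminal ReLU features that vanish on an entire input set has a Gaussian limit. This is known when the set has a fixed finite size and a nonsingular Gram matrix. We remove both conditions. For Lipschitz branch activations, with the residual coefficient and input energies in compact positive intervals, the approximation holds uniformly over all input sets, finite or infinite. Width and depth may grow at any relative rate, and the branch width may be one. The proof gives a supremum-norm Gaussian approximation of coordinate rows, uniform over sets of bounded Gaussian width. For ReLU and leaky ReLU, a second estimate lets the coefficient diverge. It yields a unique and consistent scale for a prescribed inactive fraction on every positive input set of size $\exp(o(\min\{n,L\}^{1/11}))$, where $n$ is the width and $L$ the depth.

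## 1 INTRODUCTION

A linear readout cannot use a feature that is zero on all of its inputs. Anonymous (2027) computed the limiting fraction of such features in a Gaussian residual network and inverted it to choose the initialization scale. Their Theorems 4.1 and 4.2 fix the number $N$ of inputs and require a positive-definite Gram matrix. However, zero columns restrict a readout when $N$ is at least comparable to the width $n$, and the Gram matrix is singular once $N>n$. That paper notes that its estimates do not reach this regime.

How large may the input set be before the prediction fails? A union bound over inputs suggests a restriction on $\log N$. We show that, at a bounded residual coefficient, no restriction is needed.

We keep the architecture and activation hypothesis of Anonymous (2027), and prove:

- Convergence of the joint inactive fraction uniformly over all input sets, with no condition on cardinality, rank or separation (Theorem 3.1).
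- A Gaussian approximation of entire coordinate rows in the supremum norm, uniform over sets of bounded Gaussian width (Theorem 3.2).
- For ReLU and leaky ReLU, an explicit error bound at unbounded coefficients, and unique scale inverses for growing positive or Gaussian input sets of any rank (Theorems 4.1 and 4.2).

The covariance flow, the reduction to two coordinate rows and the monotonicity argument for the inverse come from Anonymous (2027). The main new step is a uniform linearization of the network around boundedly many inputs. All proofs are in the appendices.

## 2 MODEL

**Architecture.** For an input $u\in\mathbb R^n$, let
$$x_0(u)=u,\qquad x_{k+1}(u)=x_k(u)+\sigma B_k\phi(A_kx_k(u)),\qquad \sigma=a/\sqrt L,\quad 0\le k<L.\tag{1}$$
The entries of $A_k\in\mathbb R^{m\times n}$ are $N(0,1/n)$, those of $B_k\in\mathbb R^{n\times m}$ are $N(0,1/m)$, and all are independent. The features are $\mathrm{ReLU}(x_L(u))$. Put
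$$M=mL,\qquad P=\min\{n,L\},\qquad f_i(u)=(x_{L,i}(u)-u_i)/a.$$

**Standing assumption.** The activation is $K$-Lipschitz, $\phi(0)=0$, and $\mathbb E\phi(Z)^2\ge c_-\mathbb EZ^2$ for every centered Gaussian $Z$, with $c_->0$. This covers ReLU, leaky ReLU, GELU and SELU.

**Input geometry.** We write $|\cdot|$ for the Euclidean norm, $\|u\|=|u|/\sqrt n$ and $\langle u,u'\rangle=u^{\mathsf T}u'/n$. Fix $0<r_-\le r_+$ and let $\mathcal S_n=\{u:r_-\le\|u\|\le r_+\}$. The Gaussian width of a set $T$ is
$$w(T)=\mathbb E\sup_{u\in T}\gamma^{\mathsf T}u/\sqrt n,\qquad\gamma\sim N(0,I_n).$$

**Limiting field.** Let $\mathsf K(C)=\mathbb E[\phi(Z)\phi(Z)^{\mathsf T}]$ for $Z\sim N(0,C)$. For finite $T$ with Gram matrix $C_0=(\langle u,u'\rangle)_{u,u'\in T}$, define
$$\bar C'(t)=a^2\mathsf K(\bar C(t)),\quad\bar C(0)=C_0,\qquad (G(u))_{u\in T}\sim N\Big(0,\int_0^1\mathsf K(\bar C(t))\,dt\Big).\tag{2}$$
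Appendix A.2 shows that this is well defined for singular $C_0$ and consistent under restriction of $T$.

**Silent features.** The observed and predicted fractions of features silent on $T$ are
$$\widehat d_T=\frac1n\sum_{i=1}^n\mathbf 1\{x_{L,i}(u)\le0\ \ \forall u\in T\},\qquad D_T(a)=\frac1n\sum_{i=1}^n\mathbb P\big(u_i+aG(u)\le0\ \ \forall u\in T\big).\tag{3}$$
For infinite $T$, we define $D_T(a)$ as the infimum over finite subsets.

## 3 THE LAW ON EVERY INPUT SET

### 3.1 The silent fraction

The prediction in (3) uses the actual inputs, so no convergence of input laws has to be assumed.

**Theorem 3.1.** *Fix $0<a_-\le a_+$. There is a function $\epsilon(P)$, tending to zero as $P\to\infty$ and depending only on $\phi,r_\pm,a_\pm$, such that*
$$\sup_{\varnothing\ne T\subset\mathcal S_n}\mathbb E\big(\widehat d_T-D_T(a)\big)^2\le\epsilon(\min\{n,L\})\tag{4}$$
*for all $n,m,L\ge1$ and $a\in[a_-,a_+]$. For sets of nonnegative inputs, the bound holds for all $a\in(0,a_+]$. For ReLU and leaky ReLU, $\mathcal S_n$ may be replaced by $\mathbb R^n\setminus\{0\}$.*

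The set $T$ may be a sample of any size, a manifold of growing dimension, or a union of perturbation balls around data points. The proof separates two cases. If $w(T)$ is large, both fractions in (3) are small. If $w(T)$ is bounded, the whole row $f_i$ is approximately Gaussian.

### 3.2 Coordinate rows

For laws on a finite product of real lines, let $d_{\rm BL}$ be the largest difference of expectations over functions bounded by one and 1-Lipschitz in the supremum norm.

**Theorem 3.2.** *Fix $w,a_+<\infty$, and let $G'$ be an independent copy of $G$. As $P\to\infty$,*
$$d_{\rm BL}\big((f_i,f_j)|_T,\ (G,G')|_T\big)\to0$$
*uniformly over $m\ge1$, $a\in(0,a_+]$, $i\ne j$ and finite $T\subset\mathcal S_n$ with $w(T)\le w$. Consequently, with the same uniformity and uniformly over $F:\mathbb R^T\to[-1,1]$ that are 1-Lipschitz in the supremum norm,*
$$\frac1n\sum_iF\big((x_{L,i}(u))_{u\in T}\big)-\frac1n\sum_i\mathbb EF\big((u_i+aG(u))_{u\in T}\big)\xrightarrow{L^2}0.$$

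A set of $N$ inputs has width at most $r_+\sqrt{2\log N}$. Fixing $N$ therefore recovers the empirical law of Anonymous (2027, Theorem 4.1), now including singular Gram matrices.

Bounded width does not allow $T$ to be replaced by a net of bounded size. The positive set $\{\mathbf 1+h:|h|\le1/2\}$ has diameter $n^{-1/2}$ in $\|\cdot\|$, yet its width tends to $1/2$. Its small-scale fluctuations survive in the limit and must be matched.

We match them by retaining the full input gradient at each net point. Appendix B shows that the resulting piecewise affine approximation is uniformly accurate. Appendix C uses rotational invariance to identify the joint law of these $n$-dimensional gradients.

## 4 CALIBRATION ON GROWING INPUT SETS

Throughout this section, $\phi(z)=\max(z,\beta z)$ with $0\le\beta<1$. Keeping a fixed fraction silent on a growing set can require $a\to\infty$. The next estimate has polynomial dependence on $a$.

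It also covers *Gaussian inputs*. Here the $n$ coordinate rows of the $N$ inputs are independent $N(0,C_0)$ vectors, independent of the weights. The matrix $C_0$ has positive diagonal and any rank, and the prediction is $D(a)=\mathbb P(N(0,\bar C(1))\le0)$. For deterministic inputs, write $D=D_T$.

**Theorem 4.1.** *For $N$ nonzero deterministic inputs or $N$ Gaussian inputs, and all $a>0$ and $n,m,L\ge1$,*
$$\mathbb E\big(\widehat d_T-D(a)\big)^2\le C_\beta\left(\frac{(2+a^2+\log N)^{11}}{P}\right)^{1/6}.\tag{5}$$

The coefficient needed for a given target grows at most as $\sqrt{\log N}$, which gives the inverse.

**Theorem 4.2.** *Consider either of the following cases.*

*(i) $T$ is any set of $N$ points in $(0,\infty)^n$, and $d_0=0$.*

*(ii) The inputs are Gaussian, some correlation in $C_0$ is less than one, and $d_0=\mathbb P(N(0,C_0)\le0)$.*

*Then $D$ is continuous and strictly increasing from $d_0$ to $1/2$. Each $d\in(d_0,1/2)$ has a unique coefficient $a_d$ with $D(a_d)=d$. At this coefficient,*
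$$a_d^2\le C_{\beta,d}\log(2N),\qquad\mathbb E(\widehat d_T-d)^2\le C_{\beta,d}\left(\frac{\log^{11}(2N)}{P}\right)^{1/6}.$$
*In case (i), if $a_d\le a_+$, the mean-square error is also at most $\epsilon(P)$, however large $N$ is.*

Calibration is thus consistent when $\log N=o(P^{1/11})$. This includes $N$ proportional to $n$, or to any power of $n$, once $L/\log^{11}n\to\infty$. In these regimes the feature matrix has rank at most $n(1-d)+o_{\mathbb P}(n)$.

Theorem 3.1 restricts $a$, while Theorem 4.1 lets $a$ grow and restricts the input set. The law cannot hold with both left unrestricted.

**Proposition 4.3.** *Let $T=\{u:\|u\|=1\}$ and $mL<n$. Then $\widehat d_T=0$ almost surely for every $a$, whereas $D_T(a)\to1/2$ as $a\to\infty$.*

## 5 RELATED WORK

**Inactivity and residual limits.** Inactivity on a whole input set is studied by Lu et al. (2020) and Shin & Karniadakis (2020). The closest result is that of Anonymous (2027), described above. Hayou & Yang (2023) show that width and depth limits commute in a related residual model. Chaintron et al. (2026) obtain training limits whose errors do not depend on sample size. They use twice differentiable activations and a scaling in which the initial branches vanish in the limit. They also group layers to obtain a priori bounds, as we do in Appendix B.3.

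**Functional Gaussian limits.** Convergence of fixed-depth feedforward networks as random functions is established by Hanin (2023). Quantitative versions include Eldan et al. (2021), Favaro et al. (2023), Balasubramanian et al. (2023) and Wiederhold et al. (2026). To our knowledge, these results do not give supremum-norm convergence uniformly over all sets of bounded width in growing dimension.

**Gaussian suprema.** We use the majorizing measure theorem (Talagrand, 2014) and the anti-concentration bound of Chernozhukov & Koike (2026). Cutting a chain at a level set by the sample size is a known device (Klartag & Mendelson, 2005). De et al. (2024) explain why a single net cannot approximate a Gaussian supremum, and sparsify it by multiscale clustering. The polar representation in Appendix C.1 is classical; Zhou & Bordelon (2026) apply it to residual states. Theorem 4.1 combines Lindeberg replacement with the smooth maximum used by Chernozhukov et al. (2013).

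## 6 CONCLUSION

At a bounded residual coefficient, the Gaussian prediction for joint inactivity is valid uniformly over input sets, whatever their size or rank. For ReLU and leaky ReLU, its inverse remains consistent on input sets far larger than the width. Three limitations remain: Theorem 3.1 has no explicit rate, the exponents in (5) are not optimized, and we do not prove uniqueness of the joint inverse for GELU or SELU.

## A MOMENT BOUNDS AND FINITELY MANY INPUTS

In Appendices A–C we take $n\ge4$ and $0<a\le a_+$. Unless stated otherwise, $c$ and $C$ depend only on $\phi,r_\pm,a_+$. We write $\|\cdot\|_p$ for the $L^p$ norm and $\mathcal F_k$ for the σ-field generated by the inputs and the blocks before $k$.

Besides standard Gaussian concentration and comparison inequalities, we use four results.

*Majorizing measures* (Talagrand, 2014). Every finite $T$ has subsets $T_l$ with $|T_l|\le2^{2^l}$ whose nearest-point maps $\pi_l$ satisfy
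$$\sum_{l\ge0}2^{l/2}\|u-\pi_lu\|\le Cw(T)\qquad(u\in T).\tag{6}$$

*Chevet's inequality* (Vershynin, 2018). If $A\in\mathbb R^{M\times n}$ has independent $N(0,1/n)$ entries, then
$$\mathbb E\sup_{h\in\mathcal H}|Ah|\le C\Big(w(\mathcal H)+\sqrt M\sup_{h\in\mathcal H}\|h\|\Big).\tag{7}$$

*Anti-concentration* (Chernozhukov & Koike, 2026, Corollary 1). If $Z$ is a centered, possibly singular Gaussian vector with variances at least $s^2$, then for every vector $b$,
$$\mathbb P\big(|\max_j(Z_j+b_j)|\le\delta\big)\le2\delta s^{-2}\,\mathbb E\max_j|Z_j|.\tag{8}$$

*Martingale moments* (Davis, 1976; Rio, 2009). Let $p\ge2$. For a continuous martingale $S$ started at zero with quadratic variation $[S]$, and for martingale differences $\mathsf D_k$,
$$\|S_t\|_p\le C\sqrt p\,\big\|[S]_t^{1/2}\big\|_p,\qquad\Big\|\sum_k\mathsf D_k\Big\|_p^2\le p\sum_k\|\mathsf D_k\|_p^2.\tag{9}$$

### A.1 Growth along the residual stack

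Put $z_k(u)=A_kx_k(u)$. Dropping the layer index from a vector in $\mathbb R^m$ means stacking all layers into $\mathbb R^M$. Let $g_i\in\mathbb R^M$ stack the $i$th rows of the matrices $\sqrt mB_k$, so that $f_i(u)=M^{-1/2}g_i^{\mathsf T}\phi(z(u))$.

**Lemma A.1.** *For $\alpha=1,2$, let $r^\alpha_{k+1}=r^\alpha_k+\sigma B_ks^\alpha_k$ with deterministic initial values. Put $Y_k=\sum_\alpha\|r_k^\alpha\|^2$ and suppose $Y_0>0$. Assume that $s_k^\alpha$ and $\tau_k\ge0$ are determined by $(\mathcal F_k,A_k)$, and that $\sum_\alpha|s_k^\alpha|^2\le M\tau_kY_k$. Then, with $\tau=\sum_k\tau_k$ and $2\le p\le4n$,*
$$\big\|\max_kY_k^{1/2}\big\|_p+(pM)^{-1/2}\|g_i^{\mathsf T}s^\alpha\|_p\le CY_0^{1/2}\|e^{C\tau}\|_{2p}.$$

*Proof.* For $X\sim N(x,\Sigma)$ and $q\ge1$,
$$\big\||X|\big\|_{2q}^2\le|x|^2+\operatorname{tr}\Sigma+2q\|\Sigma\|_{\rm op}.$$
Indeed, by the heat equation and Hölder's inequality, $y(t)=\mathbb E|N(x,t\Sigma)|^{2q}$ satisfies $y'\le q(\operatorname{tr}\Sigma+2q\|\Sigma\|_{\rm op})y^{1-1/q}$.

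Given $(\mathcal F_k,A_k)$, the vector $(r^1_{k+1},r^2_{k+1})/\sqrt n$ is Gaussian. Its covariance has trace at most $a^2\tau_kY_k$ and operator norm at most $a^2\tau_kY_k/n$. Taking $q=2p\le8n$ shows that
$$Z_k=(Y_k/Y_0)^q\exp\Big(-17a^2q\sum_{l<k}\tau_l\Big)$$
is a supermartingale. Hence $Z_*=\max_kZ_k$ satisfies $\mathbb P(Z_*>t)\le1/t$, and $\mathbb EZ_*^{1/2}\le2$.

Now $\max_kY_k\le Y_0Z_*^{1/q}e^{C\tau}$ and $|s^\alpha|^2/M\le e^\tau\max_kY_k$. Cauchy–Schwarz bounds the $L^p$ norms of both square roots by $CY_0^{1/2}\|e^{C\tau}\|_{2p}$. Finally, realizing the blocks of $g_i$ as Brownian increments makes $g_i^{\mathsf T}s^\alpha$ a stochastic integral with quadratic variation $|s^\alpha|^2$. Apply (9). □

Set $\phi'=0$ where $\phi$ is not differentiable. For a base point $v$, put $\Lambda_k=\operatorname{diag}\phi'(z_k(v))$ and define the tangent process
$$\dot x_0=h,\qquad\dot x_{k+1}=\dot x_k+\sigma B_k\Lambda_kA_k\dot x_k,\qquad\dot f_{i,v}(h)=(\dot x_{L,i}-h_i)/a.$$
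The map $\dot f_{i,v}$ is linear. We record three consequences of the lemma, each valid for $2\le p\le\min\{4n,cM\}$.

**Differences.** If $r_k$ is $\mathcal F_k$-measurable, then $A_kr_k=\|r_k\|\gamma_k$ with $\gamma_k$ standard Gaussian and independent of $\mathcal F_k$. Thus $\sum_k|\gamma_k|^2$ has law $\chi^2_M$, and $\|\exp(C\chi^2_M/M)\|_{2p}$ is bounded for $p\le cM$. Taking $\tau_k=K^2|\gamma_k|^2/M$ gives
$$\big\|\max_k\|x_k(u)-x_k(u')\|\big\|_p+\frac{\|f_i(u)-f_i(u')\|_p+\|\dot f_{i,v}(u-u')\|_p}{\sqrt p}\le C\|u-u'\|.\tag{10}$$
The choice $u'=0$ is allowed, and $x_k(0)=0$.

**A deterministic source.** Fix $b\in\mathbb R^M\setminus\{0\}$, and let $r_0=0$ and $s_k=\Lambda_kA_kr_k+b_k$. Take the second process to be constant, with squared $\|\cdot\|$-norm $|b|^2/M$. Then $\tau_k=2K^2|\gamma_k|^2/M+2|b_k|^2/|b|^2$ is admissible, so
$$\|g_i^{\mathsf T}s\|_p\le C\sqrt p\,|b|.\tag{11}$$

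**Regular trajectories.** For $v\in\mathcal S_n$, $\|u-v\|\le\delta$ and $H\ge1$, let
$$\mathcal G_k(v,u)=\{H^{-1}\le\|x_k(v)\|\le H,\ \ \|x_k(u)-x_k(v)\|\le H\delta\}.$$
The increments of $x_k(v)$ are conditionally isotropic Gaussians, and $|x|^{2-n}$ is superharmonic. Thus $|x_k(v)|^{2-n}$ is a supermartingale, and the lower bound fails at some layer with probability at most $(Hr_-)^{2-n}$. The two upper bounds are controlled by (10) and Markov's inequality. Since $n-2\ge p/8$,
$$\mathbb P\big(\mathcal G_k(v,u)\text{ fails for some }k\big)\le(C/H)^{p/8}.\tag{12}$$

### A.2 The flow and the finite-dimensional limit

The map $\mathsf K$ is continuous, takes positive semidefinite values, and satisfies $\operatorname{tr}\mathsf K(C)\le K^2\operatorname{tr}C$. Euler's scheme and the Arzelà–Ascoli theorem therefore give a solution of (2).

Each diagonal entry of $\mathsf K(C)$ is a $K^2$-Lipschitz function of the same entry of $C$. Given the diagonal, this also holds off the diagonal, where the derivative is $\mathbb E\phi'(Z)\phi'(Z')$. Hence the solution is unique, and each entry depends only on its two inputs.

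Let $C_k$ be the Gram matrix of the states at layer $k$. Expanding (1) gives
$$C_{k+1}=C_k+\frac{a^2}L\mathsf K(C_k)+\mathsf D_{k+1},\qquad\mathbb E[\mathsf D_{k+1}\mid\mathcal F_k]=0.$$
For $2\le p\le n$ and every $a>0$,
$$\mathbb E\big[|\mathsf D_{k+1}(u,u')|^p\mid\mathcal F_k\big]^{1/p}\le C_K\,p\Big(\frac a{\sqrt{nL}}+\frac{a^2}L\Big)\|x_k(u)\|\,\|x_k(u')\|.\tag{13}$$
To check this, put $y=\phi(z_k(u))$. Given $(\mathcal F_k,A_k)$, the cross term $\langle x_k(u'),B_ky\rangle$ is Gaussian with variance $\|x_k(u')\|^2|y|^2/(nm)$, and $\|B_ky\|$ has $L^{2p}$ norm at most $C|y|/\sqrt m$. Given $\mathcal F_k$, the variable $|y|/\sqrt m$ has $L^{2p}$ norm at most $CK\sqrt p\|x_k(u)\|$.

**Lemma A.2.** *Fix the number of inputs. Suppose that $P\to\infty$, their Gram matrices converge, and $a$ converges in $[0,a_+]$. Then, for $i\neq j$, $(f_i,f_j)$ converges in law to two independent copies of the Gaussian vector (2) for the limiting parameters.*

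*Proof.* By (10), (13) and Doob's inequality, the partial sums of the $\mathsf D_k$ tend to zero uniformly in probability. After subtracting them, the interpolated Gram paths have Lipschitz constants bounded in probability. They are tight, and every limit solves (2). Uniqueness gives convergence in probability to $\bar C$.

The pair $(f_i,f_j)$ is a sum of martingale differences with conditional covariances $L^{-1}(\mathsf K(C_k)\oplus\mathsf K(C_k))$ and fourth moments $O(L^{-2})$. The martingale central limit theorem applies. □

## B UNIFORM LINEARIZATION

Fix a row $i$ and define the remainder
$$R_v(u)=f_i(u)-f_i(v)-\dot f_{i,v}(u-v).$$

### B.1 Difference quotients of the activation

Put
$$\omega_\theta(z,z')=\sup_{0<|t|\le\theta}\Big|\frac{\phi(z'+t)-\phi(z')}t-\phi'(z)\Big|\le2K.$$
Let $\Omega_H(\theta)$ be the supremum of $\mathbb E\omega_\theta(Z,Z')$ over centered Gaussian pairs with $H^{-1}\le\|Z\|_2\le H$ and $\|Z-Z'\|_2\le\theta$.

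**Lemma B.1.** *For each $H$, $\Omega_H(\theta)\to0$ as $\theta\downarrow0$.*

*Proof.* For $\theta\le1/(2H)$, the densities of $Z$ and $Z'$ are bounded by one integrable function $\varrho$. We have
$$\omega_\theta(Z,Z')\le\omega_\theta(Z',Z')+|\phi'(Z')-\phi'(Z)|.$$
The mean of the first term tends to zero uniformly, by almost-everywhere differentiability and dominated convergence. For the second, approximate $\phi'$ in $L^1(\varrho\,dz)$ by a bounded Lipschitz function. □

### B.2 Increments of the remainder

**Lemma B.2.** *For every $\varepsilon\in(0,1)$ there are $\eta\in(0,1)$ and $\delta_0>0$ with the following property. If $v\in\mathcal S_n$, both $u,u'$ are within $\delta_0$ of $v$, and $2\le p\le\min\{2n,\eta M\}$, then*
$$\|R_v(u)-R_v(u')\|_p\le C\varepsilon\sqrt p\,\|u-u'\|.\tag{14}$$
*The constant $C$ does not depend on $\varepsilon$.*

*Proof.* Take $\eta$ small enough that (10)–(12) apply at exponent $2p$. Choose $H$ with $(C/H)^{1/8}\le\varepsilon$ in (12). For $\theta\in(0,1)$ to be fixed, set $\delta_0=\theta^2/H$ and $\mathcal G_k=\mathcal G_k(v,u)\cap\mathcal G_k(v,u')$.

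Write $\xi_k=x_k(u)-x_k(u')$ and $A_k\xi_k=\|\xi_k\|\gamma_k$. The linearization error in the branch is
$$e_k=\phi(z_k(u))-\phi(z_k(u'))-\Lambda_kA_k\xi_k.$$
It satisfies $|e_{kj}|\le\lambda_{kj}|\gamma_{kj}|\|\xi_k\|$, where $\lambda_{kj}=\omega_\theta(z_{kj}(v),z_{kj}(u))$ if $|(A_k\xi_k)_j|\le\theta$, and $\lambda_{kj}=2K$ otherwise. On $\mathcal G_k$,
$$\mathbb E[\lambda_{kj}\mid\mathcal F_k]\le\Omega_H(\theta)+4K\theta.$$
Since $\lambda_{kj}\le2K$, Lemma B.1 and Cauchy–Schwarz let us choose $\theta$ so that
$$\zeta_{kj}=\varepsilon^{-2}\lambda_{kj}^2\gamma_{kj}^2\mathbf 1_{\mathcal G_k}$$
has conditional mean at most one. Given $\mathcal F_k$, these variables are independent over $j$ and bounded by $4K^2\varepsilon^{-2}\gamma_{kj}^2$. The inequality $e^x\le1+x+x^2e^x$ for $x\ge0$ gives $\mathbb E[e^{t\zeta_{kj}}\mid\mathcal F_k]\le e^{2t}$ for $0\le t\le t_0(\varepsilon)$. Hence $\mathbb E\exp(t\sum_{k,j}\zeta_{kj})\le e^{2tM}$ in this range.

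Apply Lemma A.1 with second process $\varepsilon\xi_k$, and first process defined by
$$r_0=0,\qquad s_k=\Lambda_kA_kr_k+e_k\mathbf 1_{\mathcal G_k}.$$
Writing $A_kr_k=\|r_k\|\gamma'_k$, we may take
$$M\tau_k=2K^2|\gamma'_k|^2+K^2|\gamma_k|^2+2\sum_j\zeta_{kj}.$$
For $\eta$ small in terms of $\varepsilon$, Hölder's inequality bounds $\|e^{C\tau}\|_{2p}$ by a constant independent of $\varepsilon$. Since $Y_0=\varepsilon^2\|u-u'\|^2$, the variable $M^{-1/2}g_i^{\mathsf T}s$ satisfies the bound (14).

On $\bigcap_k\mathcal G_k$, the process $r_k$ is $\xi_k$ minus the tangent process in direction $u-u'$. There $M^{-1/2}g_i^{\mathsf T}s=R_v(u)-R_v(u')$. On the complement, Cauchy–Schwarz with (10) and (12) at exponent $2p$ gives the same bound. □

### B.3 From increments to the whole set

**Proposition B.3.** *Fix $w\ge1$ and $\varepsilon\in(0,1)$. There are $N_0,P_0$ such that every finite $T\subset\mathcal S_n$ with $w(T)\le w$ has a subset $\mathcal N$ of at most $N_0$ points and a map $v:T\to\mathcal N$ satisfying*
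$$\mathbb P\Big(\max_{u\in T}|R_{v(u)}(u)|>C\varepsilon w\Big)\le C\varepsilon$$
*for all $i,m,a$ whenever $P\ge P_0$. The subset and the map are chosen from the distances in $T$ alone.*

*Proof.* Take $\eta,\delta_0$ from Lemma B.2 and put $p_*=\min\{2n,\eta M\}$. Let $l_1$ be the largest integer with $2^{l_1+2}\le p_*$. We will choose $l_0$ depending only on $\varepsilon$ and $w$, so that $l_1>l_0$ for large $P$.

Using (6), set $\mathcal N=T_{l_0}$, $v=v(u)=\pi_{l_0}u$ and $y=y(u)=\pi_{l_1}u$. Then
$$\|\pi_lu-v\|\le\delta:=Cw2^{-l_0/2}\quad(l\ge l_0),\qquad\|u-y\|\le\rho:=Cw/\sqrt{p_*}.$$
There are at most $2^{p_*/2}$ pairs $(v,y)$. We require $2\delta\le\delta_0$ and $\sum_{l>l_0}2^{-2^l}\le\varepsilon$, and take $P$ large enough that $\rho\le\delta$.

**From $v$ to $y$.** For $l_0<l\le l_1$, there are at most $2^{3\cdot2^l}$ triples $(v,\pi_{l-1}u,\pi_lu)$. Apply (14) with $p=2^{l+2}$, and Markov's inequality at twice that bound. All increments at level $l$ are then controlled, except with probability $2^{-2^l}$. Summing with (6) gives
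$$\max_{u\in T}|R_v(y)|\le C\varepsilon w\tag{15}$$
with probability at least $1-\varepsilon$. It remains to bound $R_v(u)-R_v(y)$.

**From $y$ to $u$ when $\eta M\ge2n$.** Here $p_*=2n$. The ball of radius $\rho$ about $y$ has a $2^{-j}\rho$-net of at most $(3\cdot2^j)^n$ points, with $\{y\}$ as the net for $j=0$. Link each point of the $j$th net to a nearest point of the preceding net. By (14) with $p=2n$, the largest increment over these links and all pairs $(v,y)$ has $L^{2n}$ norm at most
$$\big(2^n(3\cdot2^j)^n\big)^{1/(2n)}\,C\varepsilon\sqrt n\,2^{-j}\rho\le C\varepsilon w\,2^{-j/2}.$$
Sum over $j$ and use continuity of $R_v$. Markov's inequality gives $\max_u|R_v(u)-R_v(y)|\le C\varepsilon w$, except with probability $2^{-2n}$.

**From $y$ to $u$ when $\eta M<2n$.** Here $p_*=\eta M$, and the available moments are too low to cover an $n$-dimensional ball. We work in $\mathbb R^M$ instead. The constants $C_1,C_2,C_3$ below may depend on $\varepsilon,w$, but not on $l_0$.

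Stack the $A_k$ into $A\in\mathbb R^{M\times n}$ and the $B_k$ into $B\in\mathbb R^{n\times M}$. Let $\Gamma$ have blocks $\sigma A_kB_l$ for $l<k$ and zero blocks otherwise. Then
$$z(u)=Au+\Gamma\phi(z(u)).$$

*Step 1: stability.* With probability tending to one, $\|B\|_{\rm op}\le(2\sqrt n+\sqrt M)/\sqrt m$. Given such a $B$, the rows of $\Gamma$ are independent centered Gaussians with covariances at most
$$\sigma^2\|B\|_{\rm op}^2I/n\preceq C_1I/M.$$
By Anderson's inequality, the norm of a submatrix is stochastically dominated by that of a matrix with independent $N(0,C_1/M)$ entries. A given principal submatrix of size $M'$ thus has norm at most $3\sqrt{C_1M'/M}$, except with probability $e^{-M'/2}$.

Split the layers into $J$ consecutive groups of between $L/(2J)$ and $2L/J$ layers, where $J$ is fixed with $3\sqrt{2C_1/J}\le1/(2K)$. With probability tending to one, $\|\Gamma\|_{\rm op}\le3\sqrt{C_1}$ and the $J$ diagonal blocks have norm at most $1/(2K)$. Forward substitution over the groups gives
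$$\|(I-\Gamma\Lambda')^{-1}\|_{\rm op}\le C_2$$
simultaneously for all diagonal $\Lambda'$ with entries in $[-K,K]$.

The vector $\Delta=z(u)-z(y)$ solves $\Delta=A(u-y)+\Gamma\Lambda'\Delta$, where $\Lambda'$ contains difference quotients of $\phi$. The set $\{u-y(u):u\in T\}$ has width at most $2w$, and $\sqrt M\rho\le Cw/\sqrt\eta$. By (7) and Markov's inequality, with probability at least $1-\varepsilon-o(1)$,
$$\max_{u\in T}|\Delta|\le C_3.\tag{16}$$

*Step 2: an identity for the remainder.* Let $\Lambda=\operatorname{diag}\phi'(z(v))$, and let $\dot z=A(u-y)+\Gamma\Lambda\dot z$ be the tangent preactivations. Put
$$e=\phi(z(u))-\phi(z(y))-\Lambda\Delta,\qquad s=\phi(z(u))-\phi(z(y))-\Lambda\dot z.$$
Then $\Delta-\dot z=\Gamma s$, so $s=e+\Lambda\Gamma s$. Since $\Lambda\Gamma$ is strictly lower triangular,
$$R_v(u)-R_v(y)=M^{-1/2}g_i^{\mathsf T}s=M^{-1/2}\tilde g_v^{\mathsf T}e,\qquad\tilde g_v=(I-\Lambda\Gamma)^{-\mathsf T}g_i.\tag{17}$$

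*Step 3: $\tilde g_v$ has little mass on small sets.* For deterministic $b$, the vector $(I-\Lambda\Gamma)^{-1}b$ is the vector $s$ in (11). Hence $\|\tilde g_v^{\mathsf T}b\|_p\le C\sqrt p|b|$ for $2\le p\le p_*$.

For small $\mu>0$, put $\bar\mu=\mu\log(15/\mu)$, and require $2\bar\mu\le\eta$. Take a $1/2$-net of the unit sphere in each coordinate subspace of dimension $\lfloor\mu M\rfloor$. These nets can be chosen with at most $\exp(\bar\mu M)$ points in total. Markov's inequality with $p=2\bar\mu M$ gives
$$\max_{v\in\mathcal N}\ \max_{|S|\le\mu M}|(\tilde g_v)_S|\le C\sqrt{\bar\mu M},\tag{18}$$
except with probability $|\mathcal N|\exp(-\bar\mu M)=o(1)$. Covering all coordinates by at most $3/\mu$ such sets also gives $\mu|\tilde g_v|\le C\sqrt{\bar\mu M}$. Now fix $\mu$ so small that $C_3\sqrt{\bar\mu}\le\varepsilon$.

*Step 4: few coordinates are badly linearized.* Choose $H$ with $(C/H)^{1/8}\le1/2$. By (12) at $p=p_*$, the events $\mathcal G_k(v,y)$ hold for all $k$ and all pairs, except with probability $2^{-p_*/2}$.

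Call $(k,j)$ bad for the pair $(v,y)$ if $\mathcal G_k(v,y)$ holds and $\omega_\theta(z_{kj}(v),z_{kj}(y))>\mu$. Suppose that $H\delta\le\theta$. Given $\mathcal F_k$, these events are independent over $j$, each with probability at most $\Omega_H(\theta)/\mu$. For small $\theta$, a union bound over subsets shows that a given pair has more than $\mu M/2$ bad coordinates with probability at most
$$2^M(\Omega_H(\theta)/\mu)^{\mu M/2}.$$
By Lemma B.1, fix $\theta$ so that this is at most $2^{-M}$. Then fix $l_0$ so large that $H\delta\le\theta$ and the earlier requirements hold. There are at most $2^{M/2}$ pairs, so with probability tending to one each has at most $\mu M/2$ bad coordinates.

By (16), at most $C_3^2/\theta^2$ coordinates have $|\Delta_j|>\theta$. This is below $\mu M/2$ for large $P$. Thus each $u$ has a set $S$ with $|S|\le\mu M$ such that $|e_j|\le\mu|\Delta_j|$ outside $S$. Inside $S$ we have $|e_j|\le2K|\Delta_j|$. Equations (16)–(18) give, for all $u\in T$,
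$$|R_v(u)-R_v(y)|\le M^{-1/2}\big(\mu|\tilde g_v|+2K|(\tilde g_v)_S|\big)|\Delta|\le C\varepsilon.$$
Together with (15), this proves the proposition with $N_0=2^{2^{l_0}}$. □

## C THE UNIFORM LAWS

### C.1 Proof of Theorem 3.2

We may assume $w\ge1$. Suppose the distance stays above a positive constant along a sequence with $P\to\infty$.

**A companion network.** For each term of the sequence, take a second network with the same $a$, width $n'\ge n$ and depth $L'\ge L$. Give it the inputs $\iota(u)=\sqrt{n'/n}\,(u,0)$. The map $\iota$ preserves $\langle\cdot,\cdot\rangle$ and the $i$th and $j$th coordinate axes.

Since $T$ is finite, Lemma A.2 lets us choose $n',L'$ so large that the companion's rows $i,j$ are within $1/n$ of $(G,G')$ in $d_{\rm BL}$. It remains to compare the two networks. Every step below applies to both.

Fix $\varepsilon$ and use the same $\mathcal N$ and $v(\cdot)$ from Proposition B.3 for both. At a cost $C\varepsilon w$ in $d_{\rm BL}$, replace their rows by
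$$u\mapsto f_\alpha(v(u))+\dot f_{\alpha,v(u)}(u-v(u)),\qquad\alpha\in\{i,j\}.\tag{19}$$

Let $V$ be the span of $\mathcal N$ and the $i$th and $j$th coordinate axes. Choose a $\langle\cdot,\cdot\rangle$-orthonormal basis $b_1,\dots,b_n$ whose first $q$ vectors span $V$. For the companion, extend $(\iota b_l)_l$ to an orthonormal basis. Pass to a subsequence on which $q$ and $|\mathcal N|$ are constant, and on which $a$ and the coordinates of the points of $\mathcal N$ in this basis converge.

**Finitely many derivatives.** Let $\mathsf J$ collect $f_\alpha(v)$ and $\dot f_{\alpha,v}(b_l)$ for $\alpha\in\{i,j\}$, $v\in\mathcal N$ and $l\le q+2$. Let $\mathsf J^t$ use the quotients $(f_\alpha(v+tb_l)-f_\alpha(v))/t$ in place of the derivatives.

For fixed small $t>0$, Lemma A.2 shows that $\mathsf J^t$ converges to a centered Gaussian law, the same for both networks. Lemma B.2 with $p=2$ gives
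$$\lim_{t\downarrow0}\limsup_{P\to\infty}\mathbb E|\mathsf J-\mathsf J^t|^2=0.$$
These Gaussian laws are therefore Cauchy as $t\downarrow0$. Their limit is a centered Gaussian law, and $\mathsf J$ converges to it for both networks.

**All remaining derivatives.** Let $Y$ collect the values and the derivatives with $l\le q$. Let $\Xi$ be the $(n-q)\times2|\mathcal N|$ matrix with rows $\Xi_l=(\dot f_{\alpha,v}(b_l))_{\alpha,v}$, $l>q$.

For an orthogonal map $O$ fixing $V$ pointwise, the substitution $(A_k,B_k)\mapsto(A_kO,O^{\mathsf T}B_k)$ preserves the weight law. It replaces $f_\alpha(u)$ by $f_\alpha(Ou)$, and $\dot f_{\alpha,v}(h)$ by $\dot f_{\alpha,v}(Oh)$. Thus the law of $(Y,\Xi)$ is invariant under left multiplication of $\Xi$ by any orthogonal matrix.

In particular, the rows of $\Xi$ are exchangeable, and the sign of any one can be changed. The joint Gaussian limit of $\Xi_{q+1}$ and $\Xi_{q+2}$ therefore consists of two independent $N(0,\Sigma)$ vectors, for some $\Sigma$. Their eighth moments are bounded by (10). Computing means and variances gives
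$$\widehat\Sigma:=\Xi^{\mathsf T}\Xi/(n-q)\xrightarrow{L^2}\Sigma.$$

Apply an independent Haar rotation to a polar decomposition of $\Xi$. This yields
$$(Y,\Xi)\overset d=\big(Y,\ ZS^{-1/2}\widehat\Sigma^{1/2}\big),\qquad S=Z^{\mathsf T}Z/(n-q),$$
where $Z$ is a standard Gaussian matrix independent of $(Y,\widehat\Sigma)$. Moreover, $S\to I$ in probability.

Write $u_\perp=(\langle u,b_l\rangle)_{l>q}$, which vanishes on $\mathcal N$. Projection does not increase Gaussian width, so $\mathbb E\max_{u\in T}|Z^{\mathsf T}u_\perp|\le4|\mathcal N|w$. Hence
$$\max_{u\in T}\big|u_\perp^{\mathsf T}Z(S^{-1/2}\widehat\Sigma^{1/2}-\Sigma^{1/2})\big|\to0\quad\text{in probability}.$$

The field (19) is the sum of a linear function of $Y$, with uniformly bounded coefficients, and the $(\alpha,v(u))$ entry of $u_\perp^{\mathsf T}\Xi$. At a cost $o(1)$, we may replace $\Xi$ by $Z\Sigma^{1/2}$, and then $Y$ by its Gaussian limit, independent of $Z$. The resulting law is identical for the two networks, because $\iota$ only appends zeros to $u_\perp$.

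Their distance thus has upper limit at most $C\varepsilon w$ along the subsequence. For small $\varepsilon$ this is a contradiction. The statement about empirical averages follows by expanding the second moment, in which the diagonal terms contribute $O(1/n)$. □

### C.2 The size of the limiting field

**Lemma C.1.** *For finite $T\subset\mathcal S_n$, the variances of $G$ lie in $[c,C]$, and $\mathfrak m(T)=\mathbb E\max_TG$ satisfies*
$$cw(T)-C\le\mathfrak m(T)\le Cw(T).$$

*Proof.* The diagonal entries of $\bar C(t)$ stay in a compact positive interval, which gives the variance bounds.

Fix $u,u'$ at angle $\vartheta$, and let $(Z,Z')$ be centered Gaussian with the corresponding $2\times2$ covariance $\bar C(t)$. Gronwall's inequality gives $\mathbb E(Z-Z')^2\le C\|u-u'\|^2$. If $\varrho$ is their correlation, the Hermite expansion gives
$$\mathbb E(\phi(Z)-\phi(Z'))^2\ge\mathbb E\operatorname{Var}(\phi(Z)\mid Z')\ge(1-\varrho^2)\operatorname{Var}\phi(Z).$$
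The last variance is bounded below by compactness, since $\phi$ is continuous and nonconstant. Also $\bar C(t)\succeq C_0$, so comparing determinants gives $1-\varrho^2\ge c\sin^2\vartheta$. Integrating over $t$,
$$c\sin^2\vartheta\le\mathbb E(G(u)-G(u'))^2\le C\|u-u'\|^2.\tag{20}$$
The Sudakov–Fernique inequality gives the upper bound on $\mathfrak m(T)$.

For the lower bound, choose a maximal subset of $T$ with pairwise $\sin\vartheta\ge1/2$. By Sudakov minoration, its size is at most $\exp(C\mathfrak m(T)^2)$. The directions $u/\|u\|$ are covered by twice that many caps of angular radius $\pi/6$.

Within a cap, $\sin\vartheta$ is comparable to the distance between directions. By (20) and Sudakov–Fernique, the directions in each cap have width at most $C\mathfrak m(T)$. Gaussian concentration and a union bound over caps bound the width of all directions by $C(\mathfrak m(T)+1)$. Since the norms are at most $r_+$, also $w(T)\le C(\mathfrak m(T)+1)$. □

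### C.3 Proof of Theorem 3.1

**Bounded width.** Let $T$ be finite with $w(T)\le w$. Write $I_i$ and $p_i$ for the $i$th indicator and probability in (3). Then $I_iI_j$ is the indicator that
$$\max_{\alpha\in\{i,j\},\,u\in T}\big(f_\alpha(u)+u_\alpha/a\big)\le0.$$
Bound it above and below by $\delta^{-1}$-Lipschitz functions of this maximum. Theorem 3.2, Lemma C.1 and (8) give, uniformly in $i\ne j$,
$$|\mathbb EI_iI_j-p_ip_j|+|\mathbb EI_i-p_i|\le C\delta(w+1)+o(1)/\delta.$$
Expand the square and let $\delta\downarrow0$ after $P\to\infty$. This proves (4) for such sets and all $a\in(0,a_+]$.

**Large width.** Let $T$ be finite with $w(T)>w$, where $w$ is large. Adding one point to a nonempty subset raises its width by at most $r_+$. Hence some $T'\subset T$ has $w<w(T')\le w+r_+$. By Lemma C.1, $\mathfrak m=\mathfrak m(T')\ge cw$.

Let $u^*$ maximize $G$ on $T'$, and let $I$ be an independent uniform coordinate. If $u^*_I+aG(u^*)\le0$, then
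$$G(u^*)\le\mathfrak m/2\qquad\text{or}\qquad u^*_I\le-a\mathfrak m/2.$$
The first event has probability at most $C/\mathfrak m^2$ by Gaussian concentration. The second is impossible for nonnegative inputs. For signed inputs its probability is at most $4r_+^2/(a_-\mathfrak m)^2$, because $\mathbb E[(u_I^*)^2\mid G]=\|u^*\|^2\le r_+^2$.

Thus $D_{T'}(a)\le C/w^2$, where $C$ may now depend on $a_-$. Both fractions decrease when inputs are added, so the bounded-width case applied to $T'$ gives
$$\|\widehat d_T-D_T(a)\|_2\le\|\widehat d_{T'}\|_2+D_{T'}(a)\le C/w^2+o(1).$$
Letting $P\to\infty$ and then $w\to\infty$ proves the bound for all finite sets.

**Infinite sets and rescaling.** Choose increasing finite subsets of $T$ whose union is dense in $T$ and whose predictions decrease to $D_T(a)$. The network is continuous, so their silent fractions decrease to $\widehat d_T$. Bounded convergence preserves (4).

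For ReLU and leaky ReLU, multiplying each input by its own positive constant changes neither quantity in (3). All nonzero inputs may therefore be rescaled into $\mathcal S_n$. □

## D HOMOGENEOUS BRANCHES AT LARGE COEFFICIENTS

Here $\phi(z)=\max(z,\beta z)$, $a>0$ is arbitrary, and constants depend only on $\beta$. By homogeneity, normalize the diagonal of $C_0$ to one. Put
$$\kappa=\frac{1+\beta^2}2,\qquad b=\frac{(1-\beta)^2}2,\qquad h=e^{\kappa a^2},\qquad g(x)=\frac1\pi\int_x^1\arccos s\,ds.$$
The function $g$ is nonincreasing, 1-Lipschitz and takes values in $[0,1]$. Extend it by constants outside $[-1,1]$. The rectifier kernel formula (Anonymous, 2027, Appendix E.4) reads
$$\mathsf K(C)_{uu'}=\kappa C_{uu'}+b\,r\,g(C_{uu'}/r),\qquad r=\sqrt{C_{uu}C_{u'u'}}.\tag{21}$$
Consequently each entry of $\bar C(t)$ equals $e^{\kappa a^2t}\varrho(t)$, where $\varrho'=ba^2g(\varrho)$.

### D.1 Proof of Theorem 4.1

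Let $Q=2+a^2+\log N$. We may assume $Q^{11}\le P$, since otherwise (5) is trivial. We use moments of order $p=Q$.

**Gram matrices.** Put $\lambda=1+\kappa a^2/L$ and $\widehat C_k=\lambda^{-k}C_k$, where at $k=0$ we use the empirical input Gram matrix. Define the martingale
$$S_k=(\widehat C_0-\bar C(0))+\sum_{l=1}^k\lambda^{-l}\mathsf D_l.$$
Its initial term is zero for deterministic inputs. For Gaussian inputs, (9) bounds each of its entries in $L^p$ by $CQ^{3/2}n^{-1/2}$.

By (21), the diagonal of $\widehat C_k$ is one plus that of $S_k$. Let $s_k$ be the largest $L^p$ norm of an entry of $S_k$. Equations (9) and (13) give
$$s_k^2\le\frac{CQ^4}P+\frac{CQ^5}{PL}\sum_{l<k}(1+s_l^2).$$
Gronwall's inequality yields $s_L^2\le CQ^5/P$. Let $S_*$ be the largest absolute entry of any $S_k$. Since $N^{2/p}\le e^2$, Doob's inequality gives $\|S_*\|_p\le CQ^{5/2}P^{-1/2}$.

An entry $x$ of $\widehat C_k$ has one-step drift $t_0rg(x/r)$, where $t_0=ba^2/(L\lambda)\le1$, $|x|\le r$ and $|r-1|\le S_*$. We have $|rg(x/r)-g(x)|\le2S_*$. Hence the corresponding entry $y_k$ of $\widehat C_k-S_k$ satisfies
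$$|y_{k+1}-y_k-t_0g(y_k)|\le3t_0S_*.$$
The values $\varrho(k/L)$ satisfy the same recursion with error $O(Q^2/L^2)$ per step. The map $x\mapsto x+t_0g(x)$ is 1-Lipschitz, so these errors add without amplification. Every entry of $\widehat C_k$ is therefore within $C(QS_*+Q^2/L)$ of $\varrho(k/L)$.

Define
$$\Sigma_k=\frac{a^2\mathsf K(C_k)}{L(h-1)},\qquad\bar\Sigma_k=\frac{a^2}{h-1}\int_{k/L}^{(k+1)/L}\mathsf K(\bar C(t))\,dt,\qquad\alpha_k=\frac{a^2\lambda^k}{L(h-1)}.$$
Then $\sum_k\alpha_k\le C$ and $\alpha_k\le CQ/L$. Also $\lambda^ke^{-\kappa a^2t}=1+O(Q^2/L)$ on the $k$th interval. Equation (21) now gives
$$\sum_k\mathbb E\max_{u,u'}|(\Sigma_k-\bar\Sigma_k)_{uu'}|\le CQ^{7/2}P^{-1/2}.\tag{22}$$

**Replacing the increments.** Let $\Delta_k\in\mathbb R^{2N}$ be the increment of two distinct state rows at layer $k$, divided by $\sqrt{h-1}$. Given $\mathcal F_k$, it is symmetric with covariance $\Sigma_k\oplus\Sigma_k$. Each entry has conditional $L^{4p}$ norm at most $Cp\sqrt{\alpha_k(1+S_*)}$. Hence
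$$\sum_k\mathbb E|\Delta_k|_\infty^4\le CQ^4\sum_k\alpha_k^2\le CQ^5/L.$$
The same bound holds for independent centered Gaussian vectors with covariances $\bar\Sigma_k\oplus\bar\Sigma_k$.

For $\delta>0$, the smooth maximum $(\delta/Q)\log\sum_s\exp(Qx_s/\delta)$ is within $\delta$ of $\max_sx_s$. Composing it with smooth steps gives functions $F$ above and below the orthant indicator, which agree with it when $|\max_sx_s|>2\delta$. For $r\le4$, the chain rule bounds the sum of the absolute $r$th partial derivatives of $F$ by $CQ^{r-1}\delta^{-r}$.

Replace the $\Delta_k$ by the Gaussian increments one at a time, starting from the last layer. In each Taylor expansion, the first- and third-order terms have zero mean by symmetry. The second-order terms are bounded by (22), and the remainders by the fourth-moment estimate. The total Gaussian increment has unit variances and is independent of the inputs, so (8) bounds the smoothing error. In the notation of Appendix C.3,
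$$|\mathbb EI_iI_j-p_ip_j|\le C\Big(\delta Q^{1/2}+\frac{Q^{9/2}}{\delta^2P^{1/2}}+\frac{Q^8}{\delta^4P}\Big).$$
For Gaussian inputs, this uses independence of the two input rows, and $p_i=D(a)$.

The choice $\delta=Q^{4/3}P^{-1/6}$ bounds the right side by $C(Q^{11}/P)^{1/6}$. The same argument applies to one row. Expanding the square proves (5). □

### D.2 Proof of Theorem 4.2

**Removing the rank assumption.** Inputs with correlation one coincide after normalization, so keep one from each such group. For $t>0$, all remaining off-diagonal correlations lie in $(-1,1)$ and increase strictly. This follows from $g(1)=0$ and $g>0$ on $[-1,1)$.

Represent $N(0,\bar C(t))$ as $(\gamma^{\mathsf T}y_s)_s$, with pairwise noncollinear vectors $y_s$. The functions $\gamma\mapsto\phi(\gamma^{\mathsf T}y_s)$ are linearly independent, because each has a kink on its own hyperplane. Thus $\mathsf K(\bar C(t))\succ0$. Both $\operatorname{Cov}G$ and $\bar C(1)$ are positive definite for $a>0$.

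**Monotonicity.** We can now follow Anonymous (2027, Appendices E.5–E.6). For a nondegenerate Gaussian vector with unit variances, a lower-orthant probability increases strictly in each threshold and each correlation (Plackett, 1954; Slepian, 1962).

The vector $Y=aG/\sqrt{h-1}$ has unit variances. In the time variable $s=a^2t$, the path $\varrho$ does not depend on $a$. By (21), each correlation of $Y$ is the average of $\varrho+(b/\kappa)g(\varrho)$ over $s\in[0,a^2]$, with weight proportional to $e^{\kappa s}$. Since $b\le\kappa$, the integrand is nondecreasing in $s$. The average is therefore nondecreasing in $a$.

In case (i), the thresholds $-u_i/\sqrt{h-1}$ increase strictly from $-\infty$. Hence $D$ increases strictly from zero. In case (ii), the thresholds for $N(0,\bar C(1))$ are zero and its correlations increase strictly. Continuity, including at $a=0$ in case (ii), holds because the marginals have no atoms. In both cases $D\le1/2$.

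**The size of $a_d$.** Since $g(x)\ge c(1-x)^{3/2}$, the correlation equation gives $1-\varrho(1)\le C/a^4$. The corresponding correlation of $Y$ is $(h\varrho(1)-\varrho(0))/(h-1)$, which is at least $\varrho(0)$. For $a\ge1$ it follows that
$$\mathbb E(Y(u)-Y(u'))^2\le\min\{C/a^4,\ 2(1-\varrho(0))\}.\tag{23}$$
Fix one input $u^0$ and let $I$ be a uniform coordinate. Since $\mathbb E\max_u|u_I|\le\sqrt N$,
$$\mathbb E\Big|\max_u\Big(Y(u)+\frac{u_I}{\sqrt{h-1}}\Big)-Y(u^0)\Big|\le\chi:=\frac{C\sqrt{\log(2N)}}{a^2}+\sqrt{\frac N{h-1}}.$$
Markov's inequality gives $D(a)\ge\Phi(-\sqrt\chi)-\sqrt\chi$, where $\Phi$ is the standard normal distribution function. Thus $D(a)\to1/2$, and $D(a)>d$ at $a^2=C_{\beta,d}\log(2N)$ for a large enough constant. The two error bounds follow from Theorems 4.1 and 3.1. □

### D.3 Proof of Proposition 4.3

Every vector in the kernel of the stacked matrix $A$ passes through (1) unchanged. If $M<n$, then almost surely no coordinate axis lies in the row space of $A$. For each $i$, the kernel therefore contains some $u\in T$ with $u_i>0$. Hence $\widehat d_T=0$.

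On the other hand, (23) and Dudley's entropy bound give, uniformly over finite subsets of $T$ and for large $a$,
$$\mathbb E\max_u|Y(u)-Y(u^0)|\le C\sqrt n\int_0^{C/a^2}\sqrt{\log(3/s)}\,ds.$$
This tends to zero as $a\to\infty$. Also $|u_i|/\sqrt{h-1}\le\sqrt{n/(h-1)}\to0$. Since $Y(u^0)$ is standard normal, $D_T(a)\to1/2$. □
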